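# Active System Identification Under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a linear system can be learned from one input–output trajectory when the disturbance is any fixed sequence of bounded power. For memory $r$ and $T$ observations, existing methods inject white noise and guarantee $\mathcal H_\infty$ error $\tilde O(r/\sqrt T)$. We give an algorithm that plays periodic inputs, retunes their spectrum by multiplicative weights, and attains error of order $\sqrt{r\log r/T}$. A lower bound matches this rate and, for a fixed number of inputs, its leading constant. White Gaussian noise is therefore asymptotically the worst disturbance.

Adaptivity is essential. The best non-adaptive rate is $r/\sqrt T$, and the best rate with $n$ rounds is $\sqrt{r^{1+1/n}/T}$ up to logarithms. For systems of order $d$ we obtain $\mathcal H_2$ error $\tilde O(\sqrt{d/T})$, while every non-adaptive input pays the square root of the memory.

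## 1 Introduction

Real plants are subject to drifts, vibrations and load changes for which no probabilistic model is available. Much recent work in control and causal inference therefore treats the disturbance as an arbitrary sequence. Identification remains possible, because a random input is uncorrelated with any sequence fixed in advance (Simchowitz et al., 2019; Hazan et al., 2020; Liang and Recht, 2023). The resulting guarantees, however, are worse than those for white noise by a power of the system's memory. We ask whether this loss belongs to the problem or to the choice of input. To our knowledge, the minimax rate has not been determined before.

Our model is
$$y_t=\sum_{s=0}^{r-1}G_su_{t-s}+\xi_t,\qquad t=1,\dots,T, \tag{1}$$
where the $G_s\in\mathbb R^{p\times m}$ are unknown and $u_t=0$ for $t\le0$. We call the disturbance *admissible* if it is fixed before the experiment and $\sum_t\|\xi_t\|^2\le\sigma^2T$. Exogenous random noise is covered by conditioning on it.

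An algorithm chooses $u_t$ from past outputs and internal randomness. It must satisfy $\mathbb E\sum_t\|u_t\|^2\le\gamma^2T$ for all $G$ and $\xi$. We measure error mainly in $\mathcal H_\infty$, the norm used in robust control.

This error is governed by the signal-to-disturbance ratio accumulated at the worst frequency. A disturbance can put all of its power in one of roughly $r$ bands, so a flat input spectrum loses a factor $r$ in variance. An input that followed the disturbance would recover this factor. But the disturbance may move at any time, so its past spectrum need not predict its future spectrum.

We build on the central idea of Wagenmaker and Jamieson (2020): replace noise excitation by periodic inputs, and reallocate their power across frequencies from epoch to epoch so as to improve the least informative direction. They design against an estimate of the system. We design against the disturbance, which cannot be predicted, and so we treat the allocation as a repeated game. The resulting algorithm is minimax optimal. We also show that it needs nearly logarithmically many epochs, as does any other optimal algorithm.

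The upper bounds follow from a statement that involves no particular norm. The algorithm's error is conditionally sub-Gaussian, with essentially the covariance that least squares would have if both the input and the disturbance were white.

### 1.1 Related Works

Classical input design assumes stationary noise. The high-order variance formula $\frac rT\Phi_\xi(\omega)/\Phi_u(\omega)$ of Ljung (1985) already suggests making the input spectrum proportional to the noise spectrum. See Rojas et al. (2012) for robust designs and Gerencsér et al. (2017) for adaptive designs with parametric noise models. Random-phase multisines, discarded transients, and noise estimates from repeated blocks are standard tools (Pintelon and Schoukens, 2012), and we use all three.

The finite-time theory of Wagenmaker and Jamieson (2020) has been developed by Wagenmaker et al. (2021), Chatzikiriakos et al. (2025), and Ito and Proutiere (2026), all for stochastic noise. Sarker et al. (2020) use prescribed spectral lines to cope with unmodeled dynamics. For white Gaussian noise and fixed inputs, Tu et al. (2017) show that the $\mathcal H_\infty$ risk is of order $\sigma\sqrt{r\log r/E}$, where $E$ is the total input energy. We reach this benchmark for every admissible disturbance.

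Randomizing against arbitrary noise is an old idea (see Granichin, 2004). The closest result is that of Simchowitz et al. (2019), whose disturbance may even react to the input with a delay. With Gaussian inputs and fixed dimensions, they bound the error in $[G_0,\dots,G_{r-1}]$ by $\tilde O(\sqrt{r/T})$. This gives $\tilde O(r/\sqrt T)$ in $\mathcal H_\infty$. Nonstochastic control also explores with i.i.d. inputs (Hazan et al., 2020; Simchowitz et al., 2020). In N-of-1 trials, Liang and Recht (2023) analyze i.i.d. inputs and Guo and Liang (2026) optimize over Markov designs.

For systems of order $d$, Lee (2022) obtains $\mathcal H_2$ error $\tilde O(\sqrt{d/T})$ under white observation noise. With process noise his bound acquires the square root of the memory, and he leaves its improvement open. Section 3 shows that no estimator removes this factor with his inputs, and that adaptive inputs do remove it.

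Our spectrum update is the Hedge algorithm of Freund and Schapire (1997). Dai et al. (2023) used online learning to design experiments with non-stochastic outcomes, in a setting without dynamics.

### 1.2 Notation

For a sequence $Q=(Q_s)$ of matrices, let $Q(\omega)=\sum_sQ_se^{-\mathrm i\omega s}$ and
$$\|Q\|_{\mathcal H_\infty}=\sup_\omega\|Q(\omega)\|,\qquad \|Q\|_{\mathcal H_2}^2=\sum_s\|Q_s\|_F^2.$$
For real sequences, $\langle Q,Q'\rangle=\sum_s\operatorname{tr}(Q_s^\top Q'_s)$. The letters $c,C$ denote positive universal constants, $\tilde O$ hides logarithms, and $\delta\in(0,1/2)$. The benchmark variance is
$$v_*=\frac{m\sigma^2}{\gamma^2T}.$$

A mean-zero random sequence $\Delta$ of real $p\times m$ matrices is **$v$-white** if, for all real $Q$ and all $c_s\in\mathbb R^m$,
$$\mathbb Ee^{\langle Q,\Delta\rangle}\le e^{\mathbb E\langle Q,\Delta\rangle^2/2},\quad \mathbb E\langle Q,\Delta\rangle^2\le v\|Q\|_{\mathcal H_2}^2,\quad \mathbb E\Big\|\sum_s\Delta_sc_s\Big\|^2\le v\sum_s\|c_s\|^2. \tag{2}$$
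For $p=1$, independent $\mathcal N(0,v)$ entries are an example.

## 2 Main Results

Algorithm 1 is stated for a single input. In each epoch it plays a multisine with spectrum $\phi$ and random coefficients. At each frequency it computes an estimate $Z$, a residual power $\hat P$, and a quality score $h\in(0,1]$. It then moves input power toward the frequencies whose total score is low.

> **Algorithm 1: Active identification under arbitrary disturbances**
>
> **Input:** $r,T,\gamma$, an even $k\ge r$, a number of epochs $n$, and $\beta,\lambda>0$.
>
> 1. Set $J=k/2$ and $K=\lfloor T/(n(k+r))\rfloor$. For $j=1,\dots,J$, set $\omega_j=(2j-1)\pi/k$ and $\phi_{1j}=1/J$.
> 2. For $\ell=1,\dots,n$:
>    - Draw $\theta_{\ell1},\dots,\theta_{\ell J}$ independently and uniformly from the unit sphere of $\mathbb C^K$.
>    - For blocks $b=1,\dots,K$, at local times $t=-r,\dots,k-1$, play
>    $$u_t=\gamma\sqrt{2K}\sum_j\sqrt{\phi_{\ell j}}\operatorname{Re}\big(\theta_{\ell j}(b)e^{\mathrm i\omega_jt}\big).$$
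>    - Let column $b$ of $Y_{\ell j}\in\mathbb C^{p\times K}$ be $\frac1k\sqrt{2/K}\sum_{t=0}^{k-1}y_te^{-\mathrm i\omega_jt}$, computed on block $b$.
>    - Set
>    $$Z_{\ell j}=\frac{Y_{\ell j}\bar\theta_{\ell j}}{\gamma\sqrt{\phi_{\ell j}}},\qquad \hat P_{\ell j}=\|Y_{\ell j}\|_F^2-\|Y_{\ell j}\bar\theta_{\ell j}\|^2,\qquad h_{\ell j}=\frac{\lambda\phi_{\ell j}}{\hat P_{\ell j}+\lambda\phi_{\ell j}}.$$
>    - Set $\phi_{\ell+1,j}\propto\phi_{\ell j}e^{-\beta h_{\ell j}}$, normalized to sum to one.
> 3. With $H_j=\sum_\ell h_{\ell j}$, return
> $$\hat G_s=\frac1J\sum_j\operatorname{Re}\Big(e^{\mathrm i\omega_js}\sum_\ell\frac{h_{\ell j}}{H_j}Z_{\ell j}\Big),\qquad 0\le s<r.$$

Leftover time steps receive zero input. Given the earlier epochs, $\mathbb Eu_t^2=\gamma^2$ at every other step, so the power constraint holds whatever the data are. Write $\bar\sigma^2=\sigma^2T/(nKk)$. For $\eta\in(0,1/24]$, the *default tuning* is
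$$k=2\lceil r/(2\eta)\rceil,\qquad n=\lceil\eta^{-3}\log(k/\delta)\rceil,\qquad \beta=\eta,\qquad \lambda=\eta\bar\sigma^2.$$

With $m$ inputs, we generate a scalar signal $\tilde u$ and play $u_t=m^{-1/2}(\tilde u_t,\tilde u_{t-r},\dots,\tilde u_{t-(m-1)r})^\top$. The map from $\tilde u$ to $y$ has memory $mr$, and its coefficients are the columns of the matrices $G_s/\sqrt m$. We run Algorithm 1 on this system and multiply its estimate by $\sqrt m$.

### 2.1 Minimax Optimality of Algorithm 1

We begin with a lower bound that applies to every algorithm. Its proof uses white Gaussian noise.

**Theorem 2.1.** *For each $\eta\in(0,1/2)$ there is $C_\eta$ such that the following holds when $r,T\ge C_\eta$. For every algorithm there are $G$ and an admissible $\xi$ such that, with probability at least $\eta/2$,*
$$\|\hat G-G\|_{\mathcal H_\infty}\ge(1-\eta)^3\sqrt{rv_*}\,\max\{\sqrt m,\sqrt{\log r}\}\quad\text{and}\quad\|\hat G-G\|_{\mathcal H_2}^2\ge(1-\eta)^4mrv_*.$$

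**Theorem 2.2.** *Run Algorithm 1 with the default tuning, and suppose that*
$$T\ge C\,\frac{mr}{\eta^5}\log^2\frac{mr}{\eta\delta}. \tag{3}$$
*For every $G$ and every admissible $\xi$, with probability at least $1-2\delta$,*
$$\|\hat G-G\|_{\mathcal H_\infty}\le(1+C\eta)\sqrt{rv_*}\Big(\sqrt m+\sqrt{\log r}+3\sqrt{\log\tfrac1{\eta\delta}}\Big).$$

The minimax rate is thus $\frac\sigma\gamma\sqrt{mr(m+\log r)/T}$. It depends on neither $p$ nor the size of $G$.

Now fix $m$ and let $r\to\infty$ with $T/(r\log^2r)\to\infty$. Letting $\eta,\delta\to0$ slowly, Algorithm 1 has error at most
$$(1+o(1))\,\frac\sigma\gamma\sqrt{\frac{mr\log r}{T}}$$
with probability tending to one. By Theorem 2.1, no algorithm has this property with a constant below one.

### 2.2 Suboptimality of Non-Adaptive Inputs

An *$n$-round algorithm* divides time into $n$ fixed intervals and commits to all inputs of an interval at its start. The case $n=1$ includes white noise, colored noise, and every other deterministic or randomized input chosen in advance.

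**Theorem 2.3.** *Let $m=p=1$ and $1\le n\le\log_2r$.*

*(a) For every $n$-round algorithm there are $G$ and an admissible $\xi$ such that, with probability at least $1/4$,*
$$\|\hat G-G\|_{\mathcal H_\infty}\ge c\,\frac\sigma\gamma\sqrt{\frac{r^{1+1/n}}T}.$$

*(b) Suppose $T\ge Cnr\log(r/\delta)$. A tuning of Algorithm 1 with $n$ epochs has, for every $G$ and admissible $\xi$, error at most $C\frac\sigma\gamma\sqrt{r^{1+1/n}/T}\,\log^2(r/\delta)$ with probability at least $1-2\delta$. For $n=1$, its expected error is at most $C\frac\sigma\gamma r/\sqrt T$.*

Adaptivity therefore reduces the sample complexity by a factor of order $r/\log r$. The optimal rate requires at least $(1-o(1))\log r/\log\log r$ rounds. For fixed $\eta$ and $\delta$, the default tuning uses $O(\log r)$.

Part (a) also holds under the amplitude constraint $|\xi_t|\le\sigma$, with the bound divided by $\sqrt{\log(16T)}$.

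### 2.3 Finite Time Performance of Algorithm 1

Theorem 2.2 is a consequence of the following description of the whole error.

**Theorem 2.4.** *Under the assumptions of Theorem 2.2, there are a $\sigma$-field $\mathcal G$ and an event in $\mathcal G$ of probability at least $1-\delta$ on which, conditionally on $\mathcal G$, the error $\hat G-G$ is $\frac{v_*}{1-12\eta}$-white.*

A $v$-white sequence of length $r$ has $\mathbb E\|\Delta\|_{\mathcal H_2}^2\le mrv$, which matches the second bound of Theorem 2.1. Theorem 2.4 also lets denoising procedures designed for white noise be applied to $\hat G$. Section 3 gives an example.

### 2.4 Estimation With Randomized Periodic Inputs

The main estimate behind these results needs no bound on the disturbance, and its variance can be computed from the data. Let $H=\min_jH_j$.

**Theorem 2.5.** *Let $m=1$, $\eta\in(0,1/2]$ and $L=\log(k/\delta)$. Run Algorithm 1 with any parameters for which $K\ge\frac2\eta\log\frac{2nk}\delta$. For any $G$ and any fixed $\xi$, there is a $\sigma$-field $\mathcal G$ such that $H$ is $\mathcal G$-measurable and the following holds. On an event in $\mathcal G$ of probability at least $1-\delta$, the error $\hat G-G$ is conditionally $\hat v$-white, where*
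$$\hat v=\frac{\lambda}{(1-\eta)^3\gamma^2kKH}\Big(1+\frac L{\eta H}\Big).$$

## 3 Interpreting the Results

Consider a partially observed system
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad y_t=C_*x_t+D_*u_t+z_t.$$
This is model (1) with infinite memory. Here $G_0=D_*$, $G_s=C_*A_*^{s-1}B_*$, and $\xi$ is the output under zero input. Let $\mathcal S(d,M,\rho)$ consist of the impulse responses that have a realization with at most $d$ states and satisfy $\|G_s\|\le M\rho^s$, where $d\ge1$ and $\rho<1$.

**Corollary 3.1 (Adaptive inputs).** *Let $r\ge4$ be the smallest power of two with $M\rho^{r/2}/(1-\rho)\le\delta\sigma/(\gamma\sqrt{pT})$, and suppose $T\ge Cmr\log^2(mr/\delta)$. One adaptive experiment yields estimates $\hat G$ and $\tilde G$ such that, for all $G\in\mathcal S(d,M,\rho)$ and admissible $\xi$, with probability at least $1-4\delta$,*
$$\|\hat G-G\|_{\mathcal H_\infty}\le C\frac\sigma\gamma\sqrt{\frac{mr(m+\log\frac r\delta)}T},\qquad \|\tilde G-G\|_{\mathcal H_2}\le C\frac\sigma\gamma\sqrt{\frac{dm(m+\log\frac r\delta)\log r}T}.$$

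**Corollary 3.2 (Non-adaptive inputs).** *Let $m=p=1$, $\rho\ge3/4$ and $T\ge\sigma^2/(\gamma M)^2$. For every one-round algorithm there are $G\in\mathcal S(4,M,\rho)$ and an admissible $\xi$ such that, with probability at least $1/4$,*
$$\|\hat G-G\|_{\mathcal H_2}\ge c\,\frac\sigma\gamma\sqrt{\frac1{(1-\rho)T}}.$$
*The same bound holds when $\xi$ is instead the output, of variance at most $\sigma^2$, of two additional states with spectral radius at most $\rho$ driven by white Gaussian process noise.*

Here $r=\tilde O(1/(1-\rho))$. After the burn-in, the memory enters the adaptive $\mathcal H_2$ rate only through logarithms, but enters every non-adaptive rate polynomially.

These corollaries settle the role of the explicit memory factor in the question of Lee (2022). For one output and process noise covariance $\Sigma_w$, that noise contributes roughly $r\|\Sigma_w\|\sum_s\|C_*A_*^s\|^2$ to the effective variance in his bound. Its contribution to the mean power of $\xi$ is at most the same expression without the factor $r$. Corollary 3.1, with $\sigma^2$ a high-probability bound on the power of $\xi$, therefore removes this factor. Corollary 3.2 shows that with i.i.d. inputs no estimator can remove it in the worst case, including estimators that regress on past outputs.

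## 4 Proof Sketch of Theorem 2.4

**Measuring the disturbance without knowing the system.** At frequency $\omega_j$, the system's response lies along $\theta_{\ell j}$, a random direction in $\mathbb C^K$. Projecting this direction out removes the response exactly. It removes only about a $1/K$ fraction of the disturbance. Thus $\hat P_{\ell j}$ reveals, after the epoch, how noisy $Z_{\ell j}$ was.

**Collecting information at every frequency.** Suppose the input spectrum equals Hedge's weight vector. By Cauchy–Schwarz, the weighted average score is then at least $\lambda/(S+\lambda)$ for every disturbance spectrum of total power $S$. Hedge converts this average guarantee into a guarantee at each frequency.

**Proposition 4.1.** *Let $\psi(S)=\log\frac{S+\lambda}{S+\lambda e^{-\beta}}$. For admissible $\xi$, every run of Algorithm 1 satisfies $\beta H\ge n\psi(\bar\sigma^2)-\log J$.*

**Separating the design from the error.** The weights depend on the data, which would normally cause bias. However, multiplying $\theta_{\ell j}$ by a phase changes no residual power, and hence no score or later spectrum. It only rotates the error of $Z_{\ell j}$. Conditioning on everything except these phases leaves a sum of independent errors with fixed weights. This gives Theorem 2.5, and substituting Proposition 4.1 gives Theorem 2.4.

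## 5 Discussion

With adaptive periodic inputs, the cost of a disturbance is at most that of white noise of the same power. Several questions remain.

- Our disturbance is fixed in advance. Some restriction is needed, since a disturbance that reads the current input can cancel a system of small gain. We have not treated the delayed adversary of Simchowitz et al. (2019).
- We have not optimized the burn-in (3) or the logarithms in Theorem 2.3(b). When $m$ is comparable to $\log r$, the leading constants in Theorems 2.1 and 2.2 differ by a factor of at most two.
- The algorithm uses real-valued inputs. A version with binary inputs would apply directly to N-of-1 trials.

## Appendix A: Algorithm 1 Performance Results

Let $\Xi_{\ell j}$ be formed from $\xi$ as $Y_{\ell j}$ is formed from $y$, and put $P_{\ell j}=\|\Xi_{\ell j}\|_F^2$. These quantities are deterministic. At local times $t\ge0$, the response involves only inputs of the current block. The $k$ frequencies $\pm\omega_j$ are equally spaced, so orthogonality and Parseval's identity give
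$$Y_{\ell j}=\gamma\sqrt{\phi_{\ell j}}\,G(\omega_j)\theta_{\ell j}^\top+\Xi_{\ell j},\qquad \sum_{\ell,j}P_{\ell j}\le\frac1{Kk}\sum_t\|\xi_t\|^2. \tag{4}$$
Let $R_{\ell j}=\|\Xi_{\ell j}\bar\theta_{\ell j}\|^2/P_{\ell j}$, with $R_{\ell j}=0$ if $P_{\ell j}=0$. We have $\hat P=\|Y(I-\bar\theta\theta^\top)\|_F^2$ and $\theta^\top(I-\bar\theta\theta^\top)=0$. Hence
$$\hat P_{\ell j}=(1-R_{\ell j})P_{\ell j},\qquad Z_{\ell j}=G(\omega_j)+\frac{\Xi_{\ell j}\bar\theta_{\ell j}}{\gamma\sqrt{\phi_{\ell j}}}. \tag{5}$$

### A.1 Proof of Theorem 2.5

**The conditional law.** Generate $\theta_{\ell j}$ as $\bar\zeta_{\ell j}\theta'_{\ell j}$, where $\theta'_{\ell j}$ is uniform on the sphere, $\zeta_{\ell j}$ is uniform on the unit circle, and all these variables are independent. Let $\mathcal G$ be generated by the $\theta'_{\ell j}$. Each $R_{\ell j}$ is $\mathcal G$-measurable. By (5) and induction on $\ell$, so are all $\phi_{\ell j}$ and $h_{\ell j}$.

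Since $r\le k$, we have $G_s=\frac1J\sum_j\operatorname{Re}(e^{\mathrm i\omega_js}G(\omega_j))$. Thus $\Delta=\hat G-G$ satisfies
$$\Delta_s=\frac1J\sum_{\ell,j}\operatorname{Re}\big(\zeta_{\ell j}e^{\mathrm i\omega_js}a_{\ell j}\big),\qquad a_{\ell j}=\frac{h_{\ell j}\,\Xi_{\ell j}\bar\theta'_{\ell j}}{\gamma H_j\sqrt{\phi_{\ell j}}},$$
with $\mathcal G$-measurable $a_{\ell j}$. Put $V=\max_j\sum_\ell\|a_{\ell j}\|^2$.

For real $Q$, we have $\langle Q,\Delta\rangle=\frac1J\sum_{\ell,j}\operatorname{Re}(\zeta_{\ell j}Q(\omega_j)^*a_{\ell j})$. For $z\in\mathbb C$, the variable $\operatorname{Re}(\zeta z)$ has mean zero and variance $|z|^2/2$, and
$$\mathbb Ee^{\operatorname{Re}(\zeta z)}=\sum_{q\ge0}\frac{(|z|/2)^{2q}}{(q!)^2}\le e^{|z|^2/4}.$$
This proves the first condition in (2). Since $\sum_j\|Q(\omega_j)\|^2=J\|Q\|_{\mathcal H_2}^2$,
$$\mathbb E[\langle Q,\Delta\rangle^2\mid\mathcal G]\le\frac V{2J^2}\sum_j\|Q(\omega_j)\|^2=\frac Vk\|Q\|_{\mathcal H_2}^2.$$
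Likewise, for real scalars $c_s$,
$$\mathbb E\Big[\big\|\textstyle\sum_s\Delta_sc_s\big\|^2\,\Big|\,\mathcal G\Big]=\displaystyle\frac1{2J^2}\sum_{\ell,j}|c(\omega_j)|^2\|a_{\ell j}\|^2\le\frac Vk\sum_sc_s^2.$$
So $\Delta$ is conditionally $(V/k)$-white.

**Bounding $V$.** By unitary invariance, a nonzero $R_{\ell j}$ is distributed as a convex combination of the variables $|\theta(b)|^2$. Each has the $\mathrm{Beta}(1,K-1)$ law, whose $q$th moment is at most $q!/K^q$. By convexity,
$$\mathbb Ee^{tKR_{\ell j}}\le\frac1{1-t},\qquad 0\le t<1. \tag{6}$$
Take $t=1/2$. A union bound shows that all $R_{\ell j}\le\eta$, except with probability $2nJe^{-K\eta/2}\le\delta/2$.

Let $\tilde h_{\ell j}=\lambda\phi_{\ell j}/(P_{\ell j}+\lambda\phi_{\ell j})$. This is determined by the epochs before $\ell$, and $\tilde h_{\ell j}\le h_{\ell j}\le\tilde h_{\ell j}/(1-R_{\ell j})$. By (6), the conditional mean of $e^{\eta\tilde h_{\ell j}KR_{\ell j}}$ given those epochs is at most $e^{\eta\tilde h_{\ell j}/(1-\eta)}$. Iterate this bound and apply Markov's inequality. Except with probability $Je^{-L}=\delta/2$,
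$$K\sum_\ell\tilde h_{\ell j}R_{\ell j}\le\frac{\sum_\ell\tilde h_{\ell j}}{1-\eta}+\frac L\eta\le\frac{H_j+L/\eta}{1-\eta}\quad\text{for all }j.$$

Both good events belong to $\mathcal G$. On them, the inequality $h_{\ell j}\hat P_{\ell j}\le\lambda\phi_{\ell j}$ gives $h_{\ell j}P_{\ell j}/\phi_{\ell j}\le\lambda/(1-\eta)$. Therefore
$$\sum_\ell\|a_{\ell j}\|^2=\sum_\ell\frac{h_{\ell j}^2P_{\ell j}R_{\ell j}}{\gamma^2H_j^2\phi_{\ell j}}\le\frac{\lambda\sum_\ell\tilde h_{\ell j}R_{\ell j}}{(1-\eta)^2\gamma^2H_j^2}\le\frac{\lambda(H_j+L/\eta)}{(1-\eta)^3\gamma^2KH_j^2}.$$
The last expression decreases in $H_j$, so $V/k\le\hat v$. ∎

### A.2 Proof of Proposition 4.1

Let $S_\ell=\sum_j\hat P_{\ell j}$. By (4) and (5), $\frac1n\sum_\ell S_\ell\le\bar\sigma^2$. By Cauchy–Schwarz,
$$\sum_j\phi_{\ell j}h_{\ell j}=\sum_j\frac{\lambda\phi_{\ell j}^2}{\hat P_{\ell j}+\lambda\phi_{\ell j}}\ge\frac\lambda{S_\ell+\lambda}.$$
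Put $W_\ell=\sum_j\exp(-\beta\sum_{i\le\ell}h_{ij})$, so that $W_0=J$. Since $e^{-\beta h}\le1-(1-e^{-\beta})h$ on $[0,1]$,
$$\frac{W_\ell}{W_{\ell-1}}=\sum_j\phi_{\ell j}e^{-\beta h_{\ell j}}\le1-\frac{(1-e^{-\beta})\lambda}{S_\ell+\lambda}=e^{-\psi(S_\ell)}.$$
The function $\psi$ is convex and decreasing. Jensen's inequality gives $e^{-\beta H}\le W_n\le Je^{-n\psi(\bar\sigma^2)}$. ∎

### A.3 Proof of Theorem 2.4

The reduction in Section 2 turns a $v$-white error into an $mv$-white error, so we may take $m=1$. Condition (3) implies the requirement on $K$ in Theorem 2.5. In particular $K\ge1/\eta$, and
$$\frac T{nKk}\le\Big(1+\frac1K\Big)\Big(1+\frac rk\Big)\le(1+\eta)^2.$$
With the default tuning,
$$\psi(\bar\sigma^2)\ge\frac{(1-e^{-\eta})\eta}{1+\eta}\ge\eta^2\big(1-\tfrac32\eta\big),\qquad \log J\le L\le n\eta^3.$$
Proposition 4.1 gives $H\ge n\eta(1-\frac52\eta)$, and then $1+L/(\eta H)\le(1-\frac52\eta)^{-1}$. Thus
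$$\hat v\le\frac{\bar\sigma^2}{\gamma^2nKk\,(1-\eta)^3(1-\frac52\eta)^2}\le\frac{(1+\eta)^4\,v_*}{(1-\eta)^3(1-\frac52\eta)^2}\le\frac{v_*}{1-12\eta}.\qquad∎$$

### A.4 Proof of Theorem 2.2

Apply the following lemma conditionally on $\mathcal G$ in Theorem 2.4.

**Lemma A.1.** *Let $\Delta$ be $v$-white of length $r$, and let $\eta\in(0,1/2]$. With probability at least $1-\delta$,*
$$\sup_\omega\|\Delta(\omega)\|_F\le\frac{\sqrt{(1+\eta)rv}}{1-\eta}\Big(\sqrt m+\sqrt{\log r}+3\sqrt{\log\tfrac1{\eta\delta}}\Big).$$

*Proof.* We use the inequality of Hsu et al. (2012). If $\mathbb Ee^{\alpha^\top X}\le e^{\alpha^\top\Sigma\alpha/2}$ for all $\alpha$, then with probability at least $1-e^{-x}$,
$$\|X\|^2\le\operatorname{tr}\Sigma+2\sqrt{x\operatorname{tr}\Sigma^2}+2x\|\Sigma\|.$$
In particular $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2x\|\Sigma\|}$.

View $X=\Delta(\omega)$ as a real vector, and let $\Sigma$ be its covariance. The first condition in (2) supplies the hypothesis. The third, applied to the real and imaginary parts of each column, gives $\operatorname{tr}\Sigma\le mrv$. For a complex matrix $N$,
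$$\sum_{s<r}\|\operatorname{Re}(Ne^{\mathrm i\omega s})\|_F^2\le\frac12\Big(r+\Big|\sum_{s<r}e^{2\mathrm i\omega s}\Big|\Big)\|N\|_F^2.$$
The second condition therefore gives $2\|\Sigma\|\le v(r+\min\{r,1/|\sin\omega|\})$.

By conjugate symmetry it suffices to consider $[0,\pi]$. Divide this interval into $\lceil\pi r/(2\eta)\rceil$ equal parts. There are at most $3r/\eta$ grid points, and each $\omega$ is within $\eta/r$ of one. By Bernstein's inequality for trigonometric polynomials, the supremum is at most $(1-\eta)^{-1}$ times the grid maximum.

At grid points with $\sin\omega\ge1/(\eta r)$, we have $2\|\Sigma\|\le(1+\eta)rv$, and we take $x=\log\frac{6r}{\eta\delta}$. There are at most $4/\eta^2$ other grid points. At those, $2\|\Sigma\|\le2rv$, and we take $x=\log\frac8{\eta^2\delta}$. Both $\log\frac6{\eta\delta}$ and $\log\frac8{\eta^2\delta}$ are at most $3\log\frac1{\eta\delta}$. A union bound finishes the proof. ∎

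### A.5 Proof of Theorem 2.3(b)

Take $k=2\lceil r/2\rceil$, $\beta=2+(\log J)/n$ and $\lambda=e^\beta\bar\sigma^2$. Then $T/(nKk)\le4$ and
$$\psi(\bar\sigma^2)=\log\frac{1+e^\beta}2\ge1+\frac{\log J}n.$$
Proposition 4.1 gives $H\ge n/\beta$. Since $\beta\le CL$, Theorem 2.5 with $\eta=1/2$ gives $\hat v\le Cr^{1/n}L^3v_*$. Lemma A.1 proves the first claim.

For $n=1$ we have $\phi_{1j}=1/J$ and $\mathbb ER_{1j}\le1/K$. By Parseval's identity and (5),
$$\mathbb E\|\Delta\|_{\mathcal H_2}^2\le\frac1J\sum_j\mathbb E|Z_{1j}-G(\omega_j)|^2\le\frac{\bar\sigma^2}{\gamma^2K}\le Crv_*.$$
Finally, $\|\Delta\|_{\mathcal H_\infty}\le\sqrt r\,\|\Delta\|_{\mathcal H_2}$. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 2.1

By setting the other outputs to zero, we may take $p=1$. Let $N=mr$. Draw $G\sim\mathcal N(0,\tau^2I_N)$ and, independently, i.i.d. $\xi_t\sim\mathcal N(0,(1-\eta)\sigma^2)$. The disturbance is admissible with probability tending to one as $T\to\infty$.

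Given the outputs and the algorithm's randomness, $G$ is Gaussian with precision matrix
$$\Lambda=\tau^{-2}I+\frac1{(1-\eta)\sigma^2}\sum_t\mathbf u_t\mathbf u_t^\top,$$
where $\mathbf u_t$ stacks $u_t,\dots,u_{t-r+1}$. By Markov's inequality, $\sum_t\|u_t\|^2\le\gamma^2T/(1-\eta)$ with probability at least $\eta$. On this event, and for $\tau$ large enough, $\operatorname{tr}\Lambda/N\le1/v'$ with $v'=(1-\eta)^3v_*$. We bound two posterior probabilities on this event.

**Error in $\mathcal H_2$.** Let $X\sim\mathcal N(0,\Lambda^{-1})$. For $t>0$, the function $x\mapsto\log(1+t/x)$ is convex and decreasing, so
$$\mathbb Ee^{-t\|X\|^2/2}=\det(I+t\Lambda^{-1})^{-1/2}\le(1+tv')^{-N/2}.$$
Choosing $1+tv'=1/(1-\eta)$ gives
$$\mathbb P\big(\|X\|^2\le(1-\eta)Nv'\big)\le\big((1-\eta)e^\eta\big)^{N/2}.$$
By Anderson's inequality, a shifted ball has no larger probability. Thus $\|\hat G-G\|_{\mathcal H_2}^2\ge(1-\eta)^4mrv_*$ with posterior probability $1-o(1)$ as $r\to\infty$. For one output, the $\mathcal H_\infty$ norm dominates the $\mathcal H_2$ norm, which gives the $\sqrt m$ term.

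**Error on the Fourier grid.** Consider the real and imaginary parts of the entries of $G(2\pi j/r)$ for $0\le j\le r/2$, omitting those that vanish identically. Up to factors $\sqrt{r/2}$ or $\sqrt r$, they are the coordinates of $G$ in an orthonormal basis. In this basis, at least $\eta N$ diagonal entries of $\Lambda$ are at most $1/((1-\eta)v')$. Each corresponding coordinate has conditional variance at least $(1-\eta)^4v_*$ given any set of the others.

An $\mathcal H_\infty$ error below $(1-\eta)^3\sqrt{rv_*\log r}$ confines every coordinate to an interval of half-length $(1-\eta)^3\sqrt{2v_*\log r}$ determined by $\hat G$. Reveal the coordinates one at a time. The posterior probability of this event is at most
$$\mathbb P\big(|\mathcal N(0,1)|\le(1-\eta)\sqrt{2\log r}\big)^{\eta r}=o(1).$$

For $r,T\ge C_\eta$, it follows that with probability at least $\eta/2$, both lower bounds hold and $\xi$ is admissible. Averaging over $(G,\xi)$ gives a fixed pair with this property. ∎

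### B.2 Proof of Theorem 2.3(a)

The disturbance will hide a resonance inside a band that narrows after each round. Write $(\nabla f)_s=f_s-f_{s-1}$, with $f_{-1}=0$.

**Lemma B.1.** *Let $r\ge2$ be real and $1\le n\le\log_2r$. Let $(f_s)_{s\ge0}$ be real and summable, with*
$$\|f\|_{\mathcal H_2}^2+r^2\|\nabla f\|_{\mathcal H_2}^2\le40/r.$$
*Let $\|\cdot\|$ be the $\mathcal H_2$ or $\mathcal H_\infty$ norm, and let $a=c\frac\sigma\gamma\sqrt{r^{1+1/n}/T}$ for a small enough $c\le1/2$. For every $n$-round algorithm there are an admissible $\xi$ and a system $G$, equal to $0$, $(af_s\cos\omega s)_s$ or $(af_s\sin\omega s)_s$ for some $\omega$, such that $\|\hat G-G\|\ge a\|f\|/4$ with probability at least $1/4$.*

*Proof.* **Construction.** Let $q=\lfloor r^{1/n}\rfloor\ge2$, and draw $\omega$ uniformly from $[0,2\pi)$. Divide this interval into $q^\ell$ equal parts, and let $\omega^{(\ell)}$ be the left endpoint of the part containing $\omega$.

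Both norms are invariant under modulation. Hence one of $(af_s\cos\omega s)_s$ and $(af_s\sin\omega s)_s$ has norm at least $a\|f\|/2$. Call it $G^\omega$, and write $G^\omega_s=\operatorname{Re}(a\kappa f_se^{\mathrm i\omega s})$ with $|\kappa|=1$.

Let $\sigma_0^2=\sigma^2/8$ and $\varrho_\ell=1-q^{-\ell}$. For each round $\ell$, define a complex process on all times $0,\dots,T$ by
$$z^{(\ell)}_0=0,\qquad z^{(\ell)}_t=\varrho_\ell e^{\mathrm i\omega^{(\ell)}}z^{(\ell)}_{t-1}+\sqrt{1-\varrho_\ell^2}\;\epsilon^{(\ell)}_t.$$
The real and imaginary parts of all the $\epsilon^{(\ell)}_t$ are independent $\mathcal N(0,\sigma_0^2)$. In round $\ell$, set $\xi_t=\operatorname{Re}z^{(\ell)}_t$. Then $\mathbb E\xi_t^2\le\sigma_0^2$, so $\xi$ is admissible with probability at least $7/8$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\omega$, the algorithm's randomness and the outputs, for the systems $0$ and $G^\omega$ respectively.

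**Divergence in one round.** Let $u^{(i)}$ be the input of round $i$, extended by zero. Given $\omega$ and the history before round $\ell$, the outputs of that round under the two laws differ by the known shift $\operatorname{Re}x_t$, where
$$x=(a\kappa f_se^{\mathrm i\omega s})_s*\sum_{i\le\ell}u^{(i)}.$$
By data processing, their divergence is at most that between $z^{(\ell)}$ and $z^{(\ell)}+x$. Since $x_0=0$, this is at most
$$\frac1{2\sigma_0^2(1-\varrho_\ell^2)}\sum_t\big|x_t-\varrho_\ell e^{\mathrm i\omega^{(\ell)}}x_{t-1}\big|^2.$$
We have $1-\varrho_\ell^2\ge q^{-\ell}$. Because $|\omega-\omega^{(\ell)}|\le2\pi q^{-\ell}$ and $q^\ell\le r$, we also have
$$\big|1-\varrho_\ell e^{\mathrm i(\omega^{(\ell)}-\nu)}\big|\le q^{-\ell}\big(8+r|1-e^{\mathrm i(\nu-\omega)}|\big).$$
Put $\Psi(\nu)=(8+r|1-e^{\mathrm i\nu}|)^2|f(\nu)|^2$. The assumption on $f$ gives $\int_0^{2\pi}\Psi\,\frac{d\nu}{2\pi}\le C/r$. By Parseval's identity, the expected divergence $D_\ell$ of round $\ell$ satisfies
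$$D_\ell\le\frac{a^2q^{-\ell}}{2\sigma_0^2}\,\mathbb E_0\int_0^{2\pi}\Psi(\nu-\omega)\Big|\sum_{i\le\ell}u^{(i)}(\nu)\Big|^2\frac{d\nu}{2\pi}. \tag{7}$$

**Summing over rounds.** Under $\mathbb P_0$, the outputs before round $i$ depend on $\omega$ only through $\omega^{(i-1)}$. Given $\omega^{(i-1)}$ and $u^{(i)}$, the frequency $\omega$ is therefore still uniform on an interval of length $2\pi q^{-(i-1)}$. With $E_i=\mathbb E_0\sum_t(u^{(i)}_t)^2$, this gives
$$\mathbb E_0\int_0^{2\pi}\Psi(\nu-\omega)|u^{(i)}(\nu)|^2\frac{d\nu}{2\pi}\le\frac{Cq^{i-1}E_i}r.$$
Apply Minkowski's inequality in (7), then the chain rule and Young's convolution inequality. Since $q\ge2$ and $\sum_iE_i\le\gamma^2T$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{Ca^2}{\sigma_0^2qr}\sum_\ell\Big(\sum_{i\le\ell}q^{-(\ell-i)/2}\sqrt{E_i}\Big)^2\le\frac{C'a^2\gamma^2T}{\sigma_0^2qr}.$$
As $q\ge r^{1/n}/2$, this is at most $1/8$ for small $c$. By Pinsker's inequality, the total variation distance is at most $1/4$, and so
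$$\mathbb P_0\big(\|\hat G\|\ge a\|f\|/4\big)+\mathbb P_1\big(\|\hat G\|<a\|f\|/4\big)\ge3/4.$$
Under one of the two laws, the error is at least $a\|f\|/4$ with probability at least $3/8$. Discard the inadmissible disturbances, which have probability at most $1/8$, and average over $(G,\xi)$. ∎

To prove Theorem 2.3(a), take $f_s\propto\min\{s+1,r-s\}$ for $0\le s<r$, normalized to sum to one. Then $\|f\|_{\mathcal H_\infty}=1$, $\|f\|_{\mathcal H_2}^2\le4/r$ and $\|\nabla f\|_{\mathcal H_2}^2\le32/r^3$, so the lemma applies.

For the amplitude-constrained version, use $\sigma_0^2=\sigma^2/(2\log(16T))$ and scale $a$ accordingly. A union bound gives $\mathbb P(\max_t|\xi_t|>\sigma)\le1/8$, and the rest of the proof is unchanged. ∎

## Appendix C: State-Space Systems

### C.1 Proof of Corollary 3.1

**Truncation.** The tail of the response depends on the input, so it cannot be treated as part of a fixed disturbance. To handle it, add independent $\mathcal N(0,\sigma^2I/p)$ noise to each recorded output. Run Algorithm 1 on these data with $\eta=1/24$ and with $3\sigma$ in place of $\sigma$. The total disturbance is admissible at this level except with probability $e^{-pT/2}\le\delta$.

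Compare the law of the record under $G$ with its law under the first $r$ coefficients of $G$. By the chain rule and Young's inequality, the divergence is at most
$$\frac p{2\sigma^2}\Big(\sum_{s\ge r}\|G_s\|\Big)^2\gamma^2T\le\frac{\delta^2}2.$$
The laws are within $\delta/2$ in total variation, so it suffices to analyze the truncated system.

Let $\Delta$ be the error in the first $r$ coefficients. An initial segment of a $v$-white sequence is $v$-white. Apply Theorem 2.4, and then Lemma A.1 at level $\delta/r$ to each dyadic initial segment. With total failure probability at most $4\delta$,
$$\sup_\omega\Big\|\sum_{s<2N}\Delta_se^{-\mathrm i\omega s}\Big\|_F^2\le N\epsilon^2\quad\text{for }N=1,2,4,\dots,r/2, \tag{8}$$
where $\epsilon^2=Cv_*(m+\log\frac r\delta)$. The case $N=r/2$ and the bound on the tail prove the $\mathcal H_\infty$ claim.

**Denoising.** We use the multi-scale Hankel estimator of Lee (2022). For each $N$ above, take the best rank-$d$ approximation of the block matrix $[\hat G_{i+j-1}]_{i,j\le N}$. For $N/2<s\le N$, let $\tilde G_s$ be the average of its $s$ blocks with $i+j-1=s$. Set $\tilde G_0=\hat G_0$, and $\tilde G_s=0$ for $s>r/2$.

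After its block columns are reversed, $[\Delta_{i+j-1}]_{i,j\le N}$ is a section of the convolution operator of $(\Delta_s)_{s<2N}$. By (8), its operator norm is at most $\epsilon\sqrt N$. The true Hankel matrix has rank at most $d$. The error of the rank-$d$ approximation thus has rank at most $2d$ and operator norm at most $2\epsilon\sqrt N$. Its squared Frobenius norm is at most $8dN\epsilon^2$, so
$$\sum_{N/2<s\le N}\|\tilde G_s-G_s\|_F^2\le\frac2N\cdot8dN\epsilon^2=16d\epsilon^2.$$
There are $\log_2r$ scales. By (8), the term $s=0$ contributes at most $\epsilon^2$. The terms $s>r/2$ contribute at most $p(\sum_{s>r/2}\|G_s\|)^2\le v_*$. Summing proves the $\mathcal H_2$ claim. ∎

### C.2 Proof of Corollary 3.2

Let $\alpha=\rho^2\ge1/2$, $r=1/(1-\alpha)$ and $f_s=(1-\alpha)^2s\alpha^{s-1}$. Then
$$|f(\nu)|=\frac{(1-\alpha)^2}{|1-\alpha e^{\mathrm i\nu}|^2},\qquad \|f\|_{\mathcal H_2}^2=\frac{(1-\alpha)(1+\alpha^2)}{(1+\alpha)^3}\in\Big[\frac1{4r},\frac1r\Big].$$
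Since $\alpha|1-e^{\mathrm i\nu}|^2\le|1-\alpha e^{\mathrm i\nu}|^2$,
$$\|\nabla f\|_{\mathcal H_2}^2\le\frac{(1-\alpha)^4}{\alpha(1-\alpha^2)}\le\frac2{r^3}.$$
Lemma B.1 with $n=1$ gives error at least $a/(8\sqrt r)$, where $a=c\sigma r/(\gamma\sqrt T)$. As $r\ge1/(2(1-\rho))$, this is the stated bound.

The systems in the lemma have at most double poles at $\alpha e^{\pm\mathrm i\omega}$, so their order is at most four. Using $s(1-\alpha)\alpha^{s/2}\le1$, they satisfy $|G_s|\le2a(1-\alpha)\rho^s\le M\rho^s$.

Finally, for fixed $\omega$, the process $z^{(1)}$ is a real two-state system driven by white Gaussian noise, with spectral radius $1-1/\lfloor r\rfloor\le\alpha$. Averaging over $\omega$ alone in the last step of Lemma B.1 proves the Gaussian version. ∎
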